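# Limits of Decode-forward and Compute-forward Relaying for the Gaussian Two-Way Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the full-duplex Gaussian two-way relay channel with direct links, under all codes in which the users do not adapt their inputs and the relay's transmission is, with high probability, a function of the messages. This class includes partial decode-forward, compute-forward and their combinations, with arbitrary codebooks and decoded functions. We prove an outer bound for the class when one direct link is stronger than the corresponding link to the relay and the other is weaker. At high SNR and with enough relay power, a two-layer lattice scheme time-shared with direct transmission is then optimal in the class to within 0.081 bit per user. If the weak direct link is also more than eight times noisier than the relay link, the bounds meet asymptotically along an explicit arc. The outer bound further gives a channel on which no code in the class approximates the capacity region to within half a bit.

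## I. Introduction

The two-way relay channel (TWRC) adds a relay to Shannon's two-way channel [1]. We consider the Gaussian model in which the users also hear each other directly.

Decode-forward and compress-forward schemes for this model appear in [2], [3]. In compute-forward [4], the relay decodes a sum of lattice codewords. Without direct links, this comes within half a bit of capacity [5]. Song and Devroye [6] incorporate the direct links through list decoding and keep the half-bit gap for physically degraded channels. Constant gaps when the direct links are both weak or both strong are given in [7]. Noisy network coding [8], in which the relay decodes nothing, also applies.

Zhong and Vu [9] propose a partial decode-forward scheme and a scheme that superposes Gaussian and lattice codewords. They observe numerically that both can beat time sharing on asymmetric channels, and suggest that richer combinations are possible. It is natural to ask where such improvements must stop.

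An outer bound on capacity does not settle this, because it must also allow a relay that forwards noise. The closest converse we know is that of Zhu, Lim and Gastpar [10]. They show that codes which compute a sum at rates above the multiple-access sum capacity cannot also be used to recover both messages from that sum. Here the function and the codebooks are all free, and we seek a rate trade-off.

In this paper, we prove such a trade-off for non-adaptive users and an arbitrary decoding relay. Suppose that user 2 has a strong direct link and user 1 has a weak one. User 2 gains by sending a layer that the relay does not decode. In a superposition scheme this layer is noise at the relay, so user 1 pays for it, even though user 1's destination knows the layer. We show that every decoding relay incurs this cost.

At high SNR and with enough relay power, our bound determines the region of the class to within 0.081 bit per user. It is exact on an arc when the weak link is weak enough, and it gives the optimal sum rate on an explicit set of channels. That sum rate exceeds those of the Gaussian regions in [6], [9] by an unbounded amount. Even so, the half-bit guarantee of [5], [6] cannot be extended to all channels with direct links within this class.

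## II. Channel Model

### A. Gaussian TWRC model

The outputs at user 1, user 2 and the relay are
$$Y_1=X_r+X_2+Z_1,\qquad Y_2=X_r+X_1+Z_2,\qquad Y_r=X_1+X_2+Z_r .$$
The noises are independent, white and Gaussian, with variances $N_1,N_2,N_r$. The average power constraints are $P_1,P_2,P_r$. The messages $M_1,M_2$ are independent and uniform, and each user decodes the other's message from its own message and output. The relay is strictly causal.

From now on, signals are vectors in $\mathbb R^n$. Logarithms are natural and $C(x)=\frac12\log(1+x)$. We write $G_t$ for an $\mathcal N(0,tI)$ vector, independent of everything else unless stated otherwise, and $\gamma_t$ for its density. The Fisher information of $S$ with density $p$ is $J(S)=E\|\nabla\log p(S)\|^2$.

### B. Decoding relays

A sequence of codes has a *decoding relay* if both of the following hold.

1. The user inputs are $X_1=x_1(M_1)$ and $X_2=x_2(M_2)$.
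2. The relay's whole transmitted sequence $X_r=w(Y_r)$ satisfies, for some function $\phi$ depending on the code,
$$\Pr\{w(Y_r)\ne\phi(M_1,M_2)\}\le\epsilon_n,\qquad 0<\epsilon_n\to0 .\tag{1}$$

Let $\mathcal D$ be the set of limiting rate pairs of such sequences with vanishing error probability. It is closed and convex. It contains the regions of [3], [6], [9] and the rates of coherent block Markov decode-forward.

Put $a=\min\{N_1,N_r\}$. From $M_1$ and $X_2+G_a$, one can generate a copy of $Y_r$ and so recover $\phi(M_1,M_2)$ with high probability. One can also generate a copy of $X_2+Z_1$ and then run user 1's decoder. Fano's inequality gives
$$nR_2\le I(X_2;X_2+G_a)+o(n).\tag{2}$$
By this and the symmetric argument, every pair in $\mathcal D$ satisfies
$$R_1\le C\Big(\frac{P_1}{\min\{N_2,N_r\}}\Big),\qquad R_2\le C\Big(\frac{P_2}{\min\{N_1,N_r\}}\Big).\tag{3}$$

If $N_r\ge\max\{N_1,N_2\}$, direct transmission attains (3). If $N_r\le\min\{N_1,N_2\}$, the scheme of [6] approaches (3) at high SNR, given enough relay power. Up to exchanging the users, the remaining case is
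$$N_1<N_r<N_2,$$
which we assume throughout. It is the ordering of the example in [9] where partial decode-forward beats time sharing.

## III. A Partial Compute-Forward Scheme

In this section, both users send lattice codewords, and user 2 adds a Gaussian layer of power $K$ that the relay does not decode. The scheme combines the lattice codes of [5], list decoding as in [6], and a private layer as in [9], [11].

For $0\le K\le N_2-N_r$, define $r(K)=(r_1(K),r_2(K))$ by
$$r_1(K)=\frac12\log\frac{P_1+N_2}{N_r+K},\qquad r_2(K)=\frac12\log\frac{P_2+N_r}{N_r+K}+C\Big(\frac K{N_1}\Big).$$

**Theorem 1.** *Suppose that $N_1<N_r<N_2$ and*
$$P:=\min\{P_1,P_2\}>2N_2,\qquad P_r>(P_1+N_2)\Big(\frac{N_2}{N_r}-1\Big).\tag{4}$$
*For every $K\in[0,N_2-N_r]$, the region $\mathcal D$ contains the pair*
$$R_1=\frac12\log\frac{P_1}{N_r+K},\qquad R_2=\frac12\log\frac{P_2-K}{N_r+K}+C\Big(\frac K{N_1}\Big).$$
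*These rates satisfy $R_i\ge r_i(K)-\varepsilon_P$, where $\varepsilon_P=\frac12\log\frac{P+N_2}{P-N_2}$.*

*Proof.* Put $\tau=N_r+K$. We send $B-1$ message pairs in $B$ blocks, and let $n\to\infty$ and then $B\to\infty$.

*1) Codebook generation.* Split $m_2=(m_{20},m_{22})$. By [5, Section IV], if
$$R_1<\tfrac12\log(P_1/\tau),\qquad R_{20}<\tfrac12\log((P_2-K)/\tau),$$
there are dithered lattice codes $x_1(m_1)$ and $x_{20}(m_{20})$ of powers $P_1$ and $P_2-K$, a function $F(m_1,m_{20})$ that is one-to-one in each argument, and a decoder $d$ such that
$$\Pr\{d(x_1+x_{20}+G_\tau)\ne F\}\to0 .$$
Draw codewords $x_{22}(m_{22})$ from $\gamma_K$ and relay codewords $x_r(F)$ from $\gamma_{P_r}$, independently in each block.

*2) Encoding.* The users send $x_1$ and $x_{20}+x_{22}$. The relay sends the codeword of its estimate of the previous block's $F$.

*3) Decoding.*

*At the relay.* Averaged over the codebook, $x_{22}+Z_r$ is distributed as $G_\tau$. Hence $d$ recovers $F$.

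*At user 1.* It knows the previous block's messages and subtracts $x_r$. Adding $x_1+G_{N_r-N_1}$ gives a copy of $Y_r$, from which it finds $F$ and hence $m_{20}$. It then decodes $m_{22}$ from $x_{22}+Z_1$ at any rate below $C(K/N_1)$.

*At user 2.* After subtracting the known signals in block $b$, it has $y=x_1+Z_2$. It computes
$$\pi(m\mid y)=\Pr\{d(y+x_{20}-G_{N_2-\tau})=F(m,m_{20})\},$$
where the probability is over $G_{N_2-\tau}$. These numbers sum to at most one. Put $\kappa=\frac12\log(N_2/\tau)$ and fix $\eta>0$. The list $\{m:\pi(m\mid y)\ge e^{-n(\kappa+2\eta)}\}$ has at most $e^{n(\kappa+2\eta)}$ entries.

To see that it contains $m_1$, write $Z_2=Z'+Z''$ with independent Gaussian terms of variances $N_2-\tau$ and $\tau$. With probability tending to one, $d(y+x_{20}-Z')=F$ and the information density of $(Z',Z_2)$ is at most $n(\kappa+\eta)$. Change measure to make $Z'$ independent of $Z_2$. The probability that both events hold while $m_1$ is outside the list is then at most $e^{n(\kappa+\eta)}e^{-n(\kappa+2\eta)}\to0$.

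In block $b+1$, user 2 sees $x_r(F)$ in noise that is independent of that block's relay codebook. With high probability this noise has empirical power at most $P_1+N_2+o(1)$. Nearest-neighbor decoding [12] resolves the list if $\kappa+2\eta<C(P_r/(P_1+N_2))$. By (4), this holds for small $\eta$.

All error probabilities, including the relay's, vanish on average. After the usual small power back-off, some realization of the randomness meets the power constraints and (1) with vanishing error. ∎

## IV. An Outer Bound for All Decoding Relays

In this section, we bound $\mathcal D$ by the curve $r(K)$ plus an explicit correction, which vanishes on an interval of $K$ when $N_2>8N_r$.

**Theorem 2.** *Let $N_1<N_r<N_2$, with arbitrary powers, and let $0\le K\le N_2-N_r$. If $(R_1,R_2)\in\mathcal D$ and $R_1\ge r_1(K)$, then*
$$R_2\le r_2(K)+\Delta(K),$$
*where*
$$\Delta(K)=\frac12\int_{N_1}^{N_r}\frac{z_t^2\,\mathbf 1\{z_t>1/8\}}{K+t}\,dt,\qquad z_t=\frac{K+t}{N_2-N_r+t}.$$
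*In particular, $\Delta(K)=0$ whenever $8(N_r+K)\le N_2$.*

*Remark 1.* Here $K$ only parametrizes $R_1$. The code need not have layers or algebraic structure.

The proof first extracts from the code a part of $X_2$ that the relay ignores. It then compares this part with Gaussian noise through the following quantity.

### A. Effective noise

Write $V\preceq G_\beta$ if $Ef(V)\le Ef(G_\beta)$ for every convex $f$. This implies $EV=0$ and $E\|V\|^2\le n\beta$. Define the *effective noise* of $S$ by
$$\mathsf N_\beta(S)=\sup\ \frac1{2\pi e}\exp\Big(\frac2n\,h(V\mid S-V)\Big).$$
The supremum is over all $V\preceq G_\beta$ of finite differential entropy that are jointly distributed with $S$. It is at most $\beta$ and is nondecreasing in $\beta$.

**Lemma 1.** *Let $X$ and $W$ be functions of a finite-valued $M$, with $E\|X\|^2\le nP_1$. If $S$ is independent of $M$, then*
$$I(M;X+G_\beta,W)\le\frac n2\log\frac{P_1+\beta}{\mathsf N_\beta(S)}+H(W\mid X+S).$$

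*Proof.* Take $V\preceq G_\beta$ with $(S,V)$ independent of $M$, and put $T=S-V$. Let $X'$ be an independent copy of $X$. Bound $H(X\mid X+V)$ by the cross-entropy of the posterior computed for the noise $G_\beta$. This gives the usual mismatched-decoding bound $I(X;X+V)\ge Eg(V)$, where
$$g(v)=-E_X\log E_{X'}\exp\Big(-\frac{\|X-X'\|^2+2\langle X-X',v\rangle}{2\beta}\Big).$$
Since $g$ is concave, $Eg(V)\ge Eg(G_\beta)=I(X;X+G_\beta)$. Applying this conditionally on $W$,
$$I(M;X+G_\beta,W)\le I(M;X+V,W)=h(X+V)-h(V)+H(W\mid X+V).$$
Moreover,
$$H(W\mid X+V)\le H(W\mid X+V,T)+I(M,V;T)\le H(W\mid X+S)+I(V;T).$$
Now use $h(V)-I(V;T)=h(V\mid T)$ and $h(X+V)\le\frac n2\log 2\pi e(P_1+\beta)$, and optimize over $V$. ∎

**Lemma 2.** *Let $S=X+G_t$, where $X$ has finite support and $t>0$. Put $j=J(S)/n$. For all $\beta>0$ and $s\ge0$:*

- *(a) $\mathsf N_{\beta+s}(S+G_s)\ge \mathsf N_\beta(S)+s$;*
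- *(b) $\mathsf N_\beta(S)\ge(1-e^{-\beta j})/j$;*
- *(c) $\log\mathsf N_\beta(S)\ge\log\tau+1-\tau j$ for every $0<\tau\le\beta/8$.*

Lemma 2 is proved in Section V. Part (c) holds with equality for $S=G_\tau$, which is why the outer bound can be tight.

### B. Proof of Theorem 2

Put $W=\phi(M_1,M_2)$ and $S_t=X_2+G_t$.

*1) Resampling the message.* Start from $M^{(0)}=M_2$. Given $M^{(k)}$, form $S^{(k)}=x_2(M^{(k)})+G_{N_r}$ with fresh noise, and draw $M^{(k+1)}$ from the posterior law of the message given $S^{(k)}$. This chain is stationary, reversible, and independent of $M_1$ and the channel noises.

The pairs $(M^{(k)},S^{(k)})$ and $(M^{(k+1)},S^{(k)})$ have the same law. By (1), $w(X_1+S^{(k)})$ equals both $\phi(M_1,M^{(k)})$ and $\phi(M_1,M^{(k+1)})$, except with probability at most $2\epsilon_n$.

The numbers $I_k=I(M_2;M^{(k)})$ are nonnegative and nonincreasing, and $I_0=O(n)$. Let $L=\lceil\epsilon_n^{-1/2}\rceil$. Some $k<L$ has $I_k-I_{k+1}\le I_0/L=o(n)$. For this $k$, set
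$$U=M^{(k)},\qquad W'=\phi(M_1,U).$$
Then $\Pr\{W'\ne W\}\le2L\epsilon_n\to0$. Fano's inequality gives
$$H(W'\mid X_1+S_{N_r},U)=o(n).\tag{5}$$

A posterior sample drawn from $S_{N_r}$ extends the chain backward by one step. Hence $I(U;S_{N_r})\ge I_{k+1}$. Also $I(U;S_{N_1})\le I_k$, so
$$I(U;S_{N_1})-I(U;S_{N_r})\le o(n).\tag{6}$$

*2) The rate of user 2.* Let $j_t=J(S_t\mid U)/n$, averaged over $U$. By (2) and (6),
$$nR_2\le h(S_{N_r})-h(G_{N_1})-\big[h(S_{N_r}\mid U)-h(S_{N_1}\mid U)\big]+o(n).$$
The power constraint and de Bruijn's identity [13] give
$$R_2\le\frac12\log\frac{P_2+N_r}{N_1}-\frac12\int_{N_1}^{N_r}j_t\,dt+o(1).\tag{7}$$

*3) The rate of user 1.* The message $M_1$ is decodable from $(M_2,X_1+Z_2,W')$. Since $(M_1,Z_2)$ is independent of $(M_2,U)$,
$$nR_1\le I(M_1;X_1+Z_2,W'\mid U)+o(n).$$
For $t\in[N_1,N_r]$, put $\beta_t=N_2-N_r+t$ and define $v_t$ by
$$\log v_t=\sum_u\Pr\{U=u\}\log\mathsf N_{\beta_t}(S_t\mid U=u).$$
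Given $U=u$, the variable $W'$ is a function of $M_1$, and $S_{N_r}$ is independent of $M_1$. Lemma 1 and (5) yield
$$R_1\le\frac12\log\frac{P_1+N_2}{v_{N_r}}+o(1).$$
Because $R_1\ge r_1(K)$, we get $v_{N_r}\le N_r+K+o(1)$.

Lemma 2(a) and the convexity of $x\mapsto\log(e^x+s)$ give $v_{N_r}\ge v_t+N_r-t$. Thus, uniformly in $t$,
$$v_t\le K+t+o(1).\tag{8}$$

*4) Combining the bounds.* The function
$$\psi_t(j)=\frac{1-e^{-\beta_tj}}j=\int_0^{\beta_t}e^{-sj}\,ds$$
is log-convex, so Lemma 2(b) gives $\psi_t(j_t)\le v_t$. Jensen's inequality gives $\psi_t(j)\ge\beta_te^{-\beta_tj/2}$. It follows that $e^{-\beta_tj_t}\le v_t^2/\beta_t^2$, and by (8),
$$j_t\ge\frac1{v_t}-\frac{v_t}{\beta_t^2}\ge\frac{1-z_t^2}{K+t}-o(1).$$
If $z_t\le1/8$, apply Lemma 2(c) with $\tau=K+t$ and average over $U$. Together with (8), this gives
$$j_t\ge\frac1{K+t}-o(1).$$
Both estimates are uniform in $t$ because $K+t\ge N_1>0$. Substitute them in (7), let $n\to\infty$, and use
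$$r_2(K)=\frac12\log\frac{P_2+N_r}{N_1}-\frac12\int_{N_1}^{N_r}\frac{dt}{K+t}.\tag{9}$$
This proves the bound. The last claim follows from $z_t\le(N_r+K)/N_2$. ∎

### C. Comparison of the two bounds

**Corollary 1.** *Suppose that $N_1<N_r<N_2$ and that (4) holds.*

- *(i) If $0\le K\le N_2/8-N_r$, Theorem 1 comes within $\varepsilon_P$ of $r(K)$ in each rate, and no pair in $\mathcal D$ has $R_1\ge r_1(K)$ and $R_2>r_2(K)$.*
- *(ii) For every $(R_1,R_2)\in\mathcal D$, time sharing between Theorem 1 and direct transmission achieves rates at least $R_i-\frac1{18}-\varepsilon_P$, $i=1,2$. Here $\frac1{18}$ nat is less than $0.081$ bit.*
- *(iii) Fix noise variances with $2N_1\le N_r\le N_2/16$. As $P\to\infty$ subject to (4),*
$$\max_{\mathcal D}\,(R_1+R_2)=\frac12\log\frac{P_1P_2}{4N_1(N_r-N_1)}+o(1).$$

*Remark 2.* Let $\ell_1=C(P_1/N_r)-R_1$ and $\ell_2=C(P_2/N_1)-R_2$ be the losses relative to (3). As $P\to\infty$, the boundary arc in (i) becomes
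$$\Big(1-\frac{N_1}{N_r}\Big)e^{-2\ell_1}+e^{-2\ell_2}=1,\qquad 0\le\ell_1\le\frac12\log\frac{N_2}{8N_r}.$$

*Proof.* Part (i) follows directly from Theorems 1 and 2.

(ii) By (3), direct transmission suffices if $R_1\le C(P_1/N_2)+\frac1{18}$. Otherwise $R_1=r_1(K)$ for some $K\in[0,N_2-N_r)$. Put $z=(N_r+K)/N_2$ and $\lambda=1/(9\log(1/z))$, so that $0<\lambda<1$.

Direct transmission comes within $\varepsilon_P$ of
$$r^\circ=\Big(C(P_1/N_2),\ \tfrac12\log\tfrac{P_2+N_r}{N_1}\Big).$$
The first coordinate of $\lambda r^\circ+(1-\lambda)r(K)$ is $R_1-\frac1{18}$. By Theorem 2 and (9), its second coordinate falls short of $R_2$ by at most
$$\frac12\int_{N_1}^{N_r}\frac{z_t^2-\lambda}{K+t}\,dt .$$
This is nonpositive if $z\le\sqrt\lambda$. Otherwise, substituting $x=z_t$ bounds it by
$$\frac12\int_{\sqrt\lambda}^{z}\frac{x^2-\lambda}{x(1-x)}\,dx\le\frac{(z-\sqrt\lambda)^2}{2(1-z)} .$$
It remains to show that $3(z-\sqrt\lambda)\le\sqrt{1-z}$. From $\log(1/z)\le(1-z)/\sqrt z$ we get $3\sqrt\lambda\ge z^{1/4}/\sqrt{1-z}$. The claim therefore follows from
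$$3z\sqrt{1-z}\le3z\big(\tfrac54-z\big)\le1+\tfrac34z(1-z)\le1-z+z^{1/4}.$$
The three steps use $\sqrt y\le y+\frac14$, then $(1-\frac32z)^2\ge0$, and then $z^{-3/4}\ge1+\frac34(1-z)$.

(iii) The sum $r_1(K)+r_2(K)$ is largest at $K^*=N_r-2N_1$, and $0\le K^*<N_2/8-N_r$. Its maximum $\sigma$ equals the stated expression up to $o(1)$. Theorem 1 achieves at least $\sigma-2\varepsilon_P$.

Suppose that $R\in\mathcal D$ has sum $\sigma+\xi$ with $\xi>0$. By (3), $R_1\ge r_1(K^*)-\frac12\log2$. Time-share $R$, with weight $\lambda$, with the pair of Theorem 1 at $K^*$. For large $P$ and a small $\lambda>0$ depending only on the noise variances, the resulting first rate is $r_1(K')$ with $0\le K'\le N_2/8-N_r$. By Theorem 2, the resulting sum is at most $\sigma$. Hence $\lambda\xi\le2\varepsilon_P\to0$. ∎

## V. Bounds on the Effective Noise

In this section, we prove Lemma 2. For part (a), replace $(S,V)$ by $(S+G_s,V+G_s)$. The difference is unchanged and $V+G_s\preceq G_{\beta+s}$. The conditional entropy power inequality gives the claim.

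### A. Proof of Lemma 2(b)

We use the forward-backward decomposition of Lyons and Zheng [14]. Let $p$ be the density of $S$. Consider the diffusion
$$d\Xi_s=\tfrac12\nabla\log p(\Xi_s)\,ds+dB_s,\qquad \Xi_0\sim p,$$
where $B$ is a standard Brownian motion. The drift is linear plus a smooth bounded function with bounded derivatives. The process is stationary and reversible.

Put $V=\Xi_\beta-\Xi_0$ and $A=\frac12\int_0^\beta\nabla\log p(\Xi_s)\,ds$. Then $V-A=B_\beta$. Time reversal changes the sign of $V$ and preserves $A$, so $V+A$ is also distributed as $G_\beta$. Since $V$ is the average of these two vectors, $V\preceq G_\beta$. Taking $S=\Xi_\beta$ gives $\mathsf N_\beta(S)\ge v(\beta)$, where
$$v(s)=\frac1{2\pi e}\exp\Big(\frac2n\,h(\Xi_s\mid\Xi_0)\Big).$$

Apply the entropy dissipation identity [15] to the transition densities $p_s(\cdot\mid\Xi_0)$. For $s>0$,
$$\frac d{ds}h(\Xi_s\mid\Xi_0)=\frac12E\Big\|\nabla\log\frac{p_s(\Xi_s\mid\Xi_0)}{p(\Xi_s)}\Big\|^2=\frac12\big(J(\Xi_s\mid\Xi_0)-nj\big).$$
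Stam's inequality $J\,e^{2h/n}\ge2\pi en$ [13] and Jensen's inequality give $J(\Xi_s\mid\Xi_0)\ge n/v(s)$. Hence $v'\ge1-jv$. Since $v>0$, integration gives $v(\beta)\ge(1-e^{-\beta j})/j$. ∎

### B. A stability estimate

For a law $\mu$ with finite second moment and Fisher information, let $D(\mu)$ and $\mathcal I(\mu)$ be its relative entropy and relative Fisher information with respect to $\gamma_1$. The deficit in the logarithmic Sobolev inequality is
$$\delta(\mu)=\tfrac12\mathcal I(\mu)-D(\mu)=h(\mu)+\tfrac12J(\mu)-\tfrac n2\log(2\pi e^2)\ge0 .\tag{10}$$
It is invariant under translation.

We use a theorem of Fathi, Indrei and Ledoux [16, Theorem 1]. If $\mu$ is centered and $\lambda\operatorname{Var}_\mu g\le\int\|\nabla g\|^2d\mu$ for all smooth $g$, then
$$D(\mu)\le\frac{c(\lambda)}2\,\mathcal I(\mu),\qquad c(\lambda)=\frac{1-\lambda+\lambda\log\lambda}{(1-\lambda)^2}.$$
Since $c(1/9)=9(8-\log9)/64<9/11$, the case $\lambda=1/9$ gives $D\le\frac92\delta$.

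We transfer this estimate to sub-Gaussian laws by a decomposition. The idea of studying the deficit through mixtures comes from [17].

**Lemma 3.** *If $J(\mu)<\infty$ and $\int e^{\langle u,y\rangle}\mu(dy)\le e^{5\|u\|^2/2}$ for all $u$, then $D(\mu)\le\frac92\delta(\mu)$.*

*Proof.* Let $\Phi=h+\frac92J$, with $\Phi=\infty$ when $J=\infty$. Among random probability measures $\omega$ with $E\omega=\mu$, choose one that minimizes $E\Phi(\omega)$.

A minimizer exists for the following reasons. The laws of such $\omega$ form a weakly compact set. The logarithmic Sobolev inequality gives $\Phi\ge4J+\text{const}$. Along a weakly convergent sequence with bounded $\Phi$, the square roots of the densities are therefore bounded in $H^1$. By Rellich's theorem, tightness and interpolation, they converge in $L^2$ and in $L^{2+\eta}$ for some $\eta>0$. The negative part of the entropy integral then converges, while its positive part and $J$ are lower semicontinuous. So $\Phi$ is lower semicontinuous and bounded below.

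Fix $g\in C_c^\infty$ and put $\bar g=g-\int g\,d\omega$. Split $\omega$ into $(1\pm\epsilon\bar g)\omega$ with equal weights. The average of $\Phi$ changes by
$$\frac{\epsilon^2}2\Big(9\int\|\nabla g\|^2d\omega-\operatorname{Var}_\omega g\Big)+O(\epsilon^4),$$
uniformly in $\omega$. If the bracket were negative with positive probability, splitting on that event would contradict minimality. Using a countable dense family of $g$ and then truncation, almost every $\omega$ satisfies the Poincaré inequality with $\lambda=1/9$.

Let $m_\omega$ be the mean of $\omega$, and put $\iota=E\,D(\omega\|\mu)=h(\mu)-Eh(\omega)$. Comparison with the trivial decomposition gives $\frac92(EJ(\omega)-J(\mu))\le\iota$. By (10),
$$\delta(\mu)\ge E\delta(\omega)+\tfrac89\iota .$$
The variational formula for relative entropy and the sub-Gaussian hypothesis give $\|m_\omega\|^2\le10\,D(\omega\|\mu)$. Applying [16] to the centered translates of $\omega$,
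$$D(\mu)=ED(\omega)-\iota\le\tfrac92E\delta(\omega)+\tfrac12E\|m_\omega\|^2-\iota\le\tfrac92E\delta(\omega)+4\iota\le\tfrac92\delta(\mu).\qquad∎$$

### C. Proof of Lemma 2(c)

By scaling and monotonicity in $\beta$, we may take $\tau=1$ and $\beta=8$. We construct $V\sim\gamma_8$ with
$$h(V\mid S-V)\ge\tfrac n2\log(2\pi e^2)-\tfrac12J(S).\tag{11}$$

*1) Choosing a center.* Let $p$ be the density of $S$. Choose a probability measure $\nu$ that maximizes $E\log(\nu*\gamma_5)(S)$. The objective is upper semicontinuous on the vaguely compact set of subprobability measures, and a maximizer must have mass one.

Put $q=\nu*\gamma_5$. Perturbing $\nu$ toward a point mass gives the standard optimality condition for mixtures [18]:
$$\int\frac{p(x)\gamma_5(x-\theta)}{q(x)}\,dx\le1\qquad\text{for all }\theta .\tag{12}$$
The left side has $\nu$-average one, so equality holds $\nu$-almost everywhere.

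Given $S=x$, draw $T$ from $\gamma_5(x-\theta)\nu(d\theta)/q(x)$, and put $V_0=S-T$. Then $T\sim\nu$. Given $T=\theta$, the vector $V_0$ has density
$$\mu_\theta(y)=p(\theta+y)\gamma_5(y)/q(\theta+y).$$
Condition (12) at $\theta+5u$ shows that $\int e^{\langle u,y\rangle}\mu_\theta(y)\,dy\le e^{5\|u\|^2/2}$.

*2) The cost of revealing the center.* Put $\tilde V=V_0-E[V_0\mid S]$. Since $\nabla\log q(S)=-E[V_0\mid S]/5$,
$$\nabla\log\mu_T(V_0)=\nabla\log p(S)-\tilde V/5 .$$
The vector $\tilde V$ is orthogonal to every square-integrable function of $S$. Hence
$$J(S\mid T)=J(S)+\tfrac1{25}E\|\tilde V\|^2<\infty .$$
The relative score $\nabla\log\mu_T(V_0)+V_0$ equals $\frac45\tilde V$ plus a function of $S$. So $E\,\mathcal I(\mu_T)\ge\frac{16}{25}E\|\tilde V\|^2$.

Let $\bar\delta=E\delta(\mu_T)$. Lemma 3 gives $ED(\mu_T)\le\frac92\bar\delta$, and therefore $E\,\mathcal I(\mu_T)\le11\bar\delta$. It follows that $J(S\mid T)-J(S)\le\frac{11}{16}\bar\delta$. By (10),
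$$h(S\mid T)\ge\tfrac n2\log(2\pi e^2)-\tfrac12J(S)+\tfrac{21}{32}\bar\delta .\tag{13}$$

*3) Making the remainder Gaussian.* By convexity, the law of $V_0$ has $D\le\frac92\bar\delta$. Talagrand's inequality $W_2^2(\mu,\gamma_1)\le2D(\mu)$ [19] gives a vector $G\sim\gamma_1$, coupled with $V_0$, such that $E\|V_0-G\|^2\le9\bar\delta$.

Set $V=G+G_7$ and $\Theta=V_0-G-G_7$, with the same independent $G_7$ in both. Then $V\sim\gamma_8$ and $S-V=T+\Theta$. Also,
$$I(S;\Theta\mid T)\le I(V_0-G;\Theta)\le\tfrac1{14}E\|V_0-G\|^2\le\tfrac9{14}\bar\delta .$$
Consequently
$$h(V\mid S-V)=h(S\mid S-V)\ge h(S\mid T,\Theta)\ge h(S\mid T)-\tfrac9{14}\bar\delta .$$
Since $\frac9{14}<\frac{21}{32}$, inequality (13) proves (11). ∎

## VI. Numerical Results

In this section, we evaluate how far the earlier schemes can be improved, and how far decoding relays remain from capacity.

### A. The largest sum-rate improvement

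Take $N_r=1$, $N_2=1/N_1=\rho\ge16$ and $P_1=P_2=P\to\infty$, subject to (4). The regions in [6] and [9, Theorem 2] satisfy $R_i\le C(P)$, so their sum rates are at most $\log P+o(1)$.

Now consider the Gaussian partial decode-forward region [9, Corollary 1], with private powers $K_1,K_2\le P$. Its sum-rate constraint is
$$\frac12\log\frac{(2P+1)(K_1+\rho)(K_2+1/\rho)}{K_1+K_2+1}\le\frac12\log\Big[(2P+1)\Big(\frac{2P+1}4+\rho\Big)\Big]=\log P+o(1).$$
Direct transmission attains this value, so it is the best sum rate in the convex hull of the three regions.

By Corollary 1(iii), the largest improvement on it by any decoding relay tends to exactly
$$\frac12\log\frac{\rho^2}{4(\rho-1)} .$$
This is about 1.05, 2.33 and 3.98 bits for $\rho=16$, $100$ and $1000$, and it is unbounded in $\rho$.

### B. The half-bit gap

**Corollary 2.** *Let $N_1=10^{-3}$, $N_r=1$, $N_2=5$ and $P_1=P_2=10^6$. For large enough $P_r$, the capacity region contains a pair $R^*$ such that every $R\in\mathcal D$ falls more than $0.54$ bit below $R^*$ in at least one coordinate.*

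*Proof.* Noisy network coding [8] with quantization variance $s$ achieves
$$R_1<\min\Big\{C\Big(\frac{P_1}{N_2}+\frac{P_1}{N_r+s}\Big),\ C\Big(\frac{P_1+P_r}{N_2}\Big)-C\Big(\frac{N_r}s\Big)\Big\},$$
together with the symmetric bound on $R_2$. Taking $s$ small and then $P_r$ large, it approaches $(C(1.2P),C(1001P))$, where $P=10^6$.

Apply Theorem 2 with $K=0.78$. If $R_1<r_1(K)$, then $C(1.2P)-R_1>\frac12\log2.135>0.379$. Otherwise,
$$C(1001P)-R_2\ge\frac12\log\frac{1.78}{0.781}-\frac12\int_0^1\frac{0.78+t}{(4+t)^2}\,dt>0.411-0.032=0.379 .$$
Finally, $0.379$ nat exceeds $0.546$ bit. ∎

## VII. Conclusion

We have proved an outer bound for every combination of decode-forward and compute-forward with non-adaptive users on the Gaussian TWRC with $N_1<N_r<N_2$. At high SNR and under the relay power condition (4), one lattice layer and one undecoded layer, time-shared with direct transmission, are optimal in this class to within 0.081 bit per user. They are asymptotically optimal on the arc $8(N_r+K)\le N_2$. The exact boundary beyond this arc remains open, as does the region at low SNR or with a weak relay. Any scheme that comes within half a bit of capacity on all channels with direct links must use adaptive users or a relay whose transmission depends on its noise.
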